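# Sharp Limits on Learning Unnormalized Distributions via Conditional and Centered Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-sample guarantees of Ryu, Shah and Wornell for noise-contrastive estimation (NCE) grow exponentially in the bound $B$ on the energy. We determine the optimal exponent for each of their three families of estimators, allowing the loss and the noise to be tailored to the model. For conditional NCE with a convex loss, the worst-case cost is $e^{B}$ up to polynomial factors: no channel, and no number of conditional samples, improves on one uniform draw. The cost is $e^{2(1-\alpha)B}$ for $\alpha$-centered NCE, and $e^B/\sqrt K$ for $f$-NCE with $K$ noise samples per data sample. With $n$ data samples and $m$ noise samples, every monotone contrastive objective needs $nm\gtrsim e^{2B}$, and $\alpha$-centered NCE attains this entire curve. The lower bounds hold on explicit families for which maximum likelihood needs only $\mathrm{poly}(B)$ samples.

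## 1. Introduction

NCE fits an unnormalized model by contrasting data with artificial noise (Gutmann & Hyvärinen, 2012). It degrades when the two are easy to tell apart. Conditional NCE (Ceylan & Gutmann, 2018) was designed to avoid this problem by generating the noise from the data through a channel.

Ryu et al. (2025) organized these methods into three families: $f$-NCE, $\alpha$-CentNCE and $f$-CondNCE. They proved an $n^{-1/2}$ rate for each on bounded exponential families, with leading constants exponential in the energy bound $B$. In this paper, we ask how much of this cost can be removed by a better analysis, loss or noise. We make four contributions.

1. We construct exponential families with polynomial dimension and conditioning in which a typical sample reveals almost nothing about where other typical samples lie (Sec. 2).
2. We prove that the leading constant of $f$-CondNCE on these families is at least $e^B/\mathrm{poly}(B)$, for every convex loss, every channel and every number of conditional samples (Sec. 3.1). We also obtain lower bounds for the other two estimators (Sec. 3.2).
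3. We prove the nonasymptotic barrier $nm\ge e^{2B}/\mathrm{poly}(B)$. Its exponent is unchanged if each noise sample may depend on $o(B/\log B)$ data samples (Sec. 3.3).
4. We prove matching finite-sample guarantees using uniform noise (Sec. 4). In particular, $\alpha$ parametrizes the optimal trade-off between data and noise.

**Table 1.** Exponential factor in the number of data samples. The middle column evaluates Theorems 4.1–4.3 of Ryu et al. (2025) with density ratios in $[e^{-B},e^{B}]$, or in $[e^{-2B},e^{2B}]$ for CondNCE.

| Estimator | Earlier guarantee | Optimal factor |
|---|---|---|
| $f$-CondNCE, convex loss, any $K$ | $e^{4B}$ (log loss, $K=1$) | $e^{B}$ |
| $\alpha$-CentNCE, exact centering | $e^{4(1-\alpha)B}$ | $e^{2(1-\alpha)B}$ |
| $f$-NCE, $m=Kn$, $1\le K\le e^{2B}$ | $e^{2B}$ (log loss) | $e^{B}/\sqrt K$ |

### 1.1 Related Work

The guarantees of Ryu et al. (2025) extend the analysis of GlobalGISO by Shah et al. (2023). The closest lower bounds fix the contrast first. Lee et al. (2023) show that NCE with moment-matched Gaussian noise can have exponentially large asymptotic error. Koehler et al. (2023) relate the inefficiency of score matching to poor isoperimetry. Such results leave room for a better noise distribution or perturbation. Here the model is fixed first, and the contrast is chosen with full knowledge of it. We know of no earlier exponential lower bound for CondNCE that holds for all channels.

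For a given pair of distributions, the role of their overlap is classical in bridge sampling (Meng & Wong, 1996). Micaletto (2026) gives sharp finite-sample bounds in terms of overlap for estimating a normalizing constant. Our $f$-NCE bound uses this overlap argument. Our CondNCE bound needs a different one, since it must hold with infinitely many noise samples.

We borrow several other ideas. Failure by separation is due to Albert & Anderson (1984). The construction combines polynomial hashing (Wegman & Carter, 1981) with one-hot encodings of Reed–Solomon codewords (Kautz & Singleton, 1964; DeVore, 2007). The upper bounds use a localization argument in the manner of Bach (2010).

### 1.2 Preliminaries: Three NCE Objectives

Let $\mathcal X$ be a finite set or a bounded domain, and let $\phi_\theta(x)=\exp\langle\theta,\psi(x)\rangle$ for $\theta\in\mathbb R^p$. Write $q_\theta\propto\phi_\theta$ for the normalized model, so that $q_0$ is uniform. We observe $n$ i.i.d. samples from $q_{\mathsf d}=q_{\theta^\star}$, where $\theta^\star\in\Theta$.

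**Assumption 1.1** (Boundedness). $\Theta=\{\theta:\mathcal R(\theta)\le r\}$ for a norm $\mathcal R$. For all $x$, the dual norm satisfies $\mathcal R^*(\psi(x))\le\tau$, and $\|\psi(x)\|_2\le D$. We set $B\triangleq r\tau$, so that $|\langle\theta,\psi(x)\rangle|\le B$ on $\Theta$.

**Assumption 1.2** (Conditioning). $\mathrm{Cov}_{q_{\alpha\theta^\star}}(\psi)\succeq\lambda I$ for all $\alpha\in[0,1]$.

With uniform noise, Assumption 1.2 bounds every minimum eigenvalue in the three theorems of Ryu et al. below by $\lambda$. It is somewhat stronger than their conditions, and our hard instances satisfy it.

Throughout, $f\in C^3(0,\infty)$ has $f''>0$, and the noise distribution $q_{\mathsf n}$ has full support. Hats denote the empirical distributions of the $n$ data samples and $m$ noise samples. The letters $c_0$ and $C$ denote positive absolute constants.

**$f$-NCE.** With $\rho=e^c\phi_\theta/(\nu q_{\mathsf n})$ and fixed $\nu>0$, minimize over $\theta$ and $c\in\mathbb R$
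$$-\nu^{-1}\mathbb E_{\hat q_{\mathsf d}}[f'(\rho)]+\mathbb E_{\hat q_{\mathsf n}}[\rho f'(\rho)-f(\rho)].$$

**$\alpha$-CentNCE.** For $\alpha\in[0,1]$, with the endpoints defined by continuity, let
$$J_\alpha(\theta)\triangleq\frac1{1-\alpha}\log\mathbb E_{\hat q_{\mathsf d}}\big[(\phi_\theta/q_{\mathsf n})^{\alpha-1}\big]+\frac1\alpha\log\mathbb E_{\hat q_{\mathsf n}}\big[(\phi_\theta/q_{\mathsf n})^{\alpha}\big].$$
The objective is $e^{(1-\alpha)J_\alpha}/(1-\alpha)$ for $\alpha<1$, and $J_1$ for $\alpha=1$. *Exact centering*, written $m=\infty$, means $\hat q_{\mathsf n}=q_{\mathsf n}$. With uniform noise, it gives GlobalGISO at $\alpha=0$ and the MLE at $\alpha=1$. The minimizers in $\theta$ coincide with those of $f_\alpha$-NCE, where $f_\alpha''(\rho)=\rho^{\alpha-2}$ (Ryu et al., 2025, Theorem 3.2).

**$f$-CondNCE.** Let $\pi$ be a channel with $\pi(y|x)>0$ if and only if $\pi(x|y)>0$. Independently for each $x_i$, draw a tuple $y_{i1},\dots,y_{iK}$ whose entries have law $\pi(\cdot|x_i)$. Minimize $\frac1{nK}\sum_{i,j}\ell_f(s_\theta(x_i,y_{ij}))$, where
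$$s_\theta(x,y)\triangleq\log\frac{\phi_\theta(x)\pi(y|x)}{\phi_\theta(y)\pi(x|y)},\qquad \ell_f(s)\triangleq-f'(e^s)+e^{-s}f'(e^{-s})-f(e^{-s}).$$
The entries of a tuple may be dependent, as in antithetic sampling, and $K=\infty$ denotes the exact conditional expectation. The loss $\ell_f$ is convex for $f_\alpha$ with $\alpha\in[0,1]$. It is also convex for the log generator $f_{\log}$, for which $\ell_f(s)=2\log(1+e^{-s})$.

## 2. A Hard Exponential Family

We want the energy to be close to $B$ on a small hidden set and close to $-B$ elsewhere. One point of the set should not help to find another, and the Fisher information should remain well conditioned.

Fix $B\ge20$ and an integer $3\le k\le B$. Let $Q$ be the power of two in $[16B^2,32B^2)$, and note that $Q^2<e^B$. Fix $T\subset\mathbb F_Q$ of size $L\triangleq Q/2$.

**Domain and hidden sets.** Let
$$\mathcal X\triangleq\{(a,b)\in\mathbb F_Q[t]^2:\ \deg a<k,\ \deg b\le2\}.$$
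Let $\mathcal Z$ be the $\mathbb F_Q$-span of the monomials $t^iY^j$ with $i+2j<k$. For $z\in\mathcal Z$, define
$$A_z\triangleq\{(a,b)\in\mathcal X:\ a(t)=z(t,b(t))\text{ as polynomials}\}.$$
This set has exactly one point for each $b$. Thus $|A_z|=Q^3$ and $q_0(A_z)=Q^{-k}$. Let $\sigma_z$ equal $1$ on $A_z$ and $-1$ elsewhere.

**Statistics.** Index the coordinates by $T\times\mathbb F_Q^2$, so that $p=Q^3/2$. Put
$$\chi_{t,\beta,\omega}(a,b)\triangleq\mathbf 1\{b(t)=\beta,\ a(t)=\omega\}.$$
The additive group of the polynomials $b$ has $Q^3$ orthonormal characters, all with values $\pm1$. For each $t\in T$, the functions of $b(t)$ are spanned by $Q$ of them. Discard these characters, at most $Q^2/2$ in total. Let $u(b)\in\{\pm1\}^p$ list $p$ of the remaining ones, and define
$$\psi(a,b)\triangleq\chi(a,b)+Q^{-3}u(b).$$

**Parameters.** Let $v_z\in\mathbb R^p$ have $(t,\beta,\omega)$ entry $1/L$ if $\omega=z(t,\beta)$, and $-1/L$ otherwise. Set
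$$\theta_z\triangleq(B-1)v_z,\qquad U_z\triangleq\{\theta:\|\theta-\theta_z\|_2<1/(4\sqrt Q)\}.$$
Finally, take $\mathcal R(\theta)=\max_x|\langle\theta,\psi(x)\rangle|$, $r=B$ and $\tau=1$. We call this family $\mathcal F(B,k)$.

**Proposition 2.1** (Geometry). *For every $z\in\mathcal Z$ and $\theta\in U_z$, the following hold.*

1. $\|\psi\|_\infty\le2$, $\|\psi\|_2\le\sqrt Q$ *and* $\|v_z\|_2=\sqrt{2Q}$.
2. $|\langle v_z,\psi\rangle-\sigma_z|\le1/(4B)$ *and* $|\langle\theta,\psi\rangle-(B-1)\sigma_z|\le1/2$.
3. $q_\theta(x)\le eQ^{-3}$ *for $x\in A_z$, and* $q_\theta(A_z^c)\le e^{3-2B}Q^k$.
4. *Assumption 1.2 holds at $\theta^\star=\theta$ with* $\lambda=Q^{-6}/e$.
5. $\langle\chi(x),\psi(x)-\psi(y)\rangle\ge L/2$ *whenever* $x\ne y$.

In particular, $\mathcal R$ is a norm and $U_z\subset\operatorname{int}\Theta$. Moreover, $p=O(B^6)$, $D=O(B)$ and $1/\lambda=O(B^{12})$. The MLE therefore needs only $\mathrm{poly}(B)$ samples for inverse-polynomial accuracy, by Theorem 4.1 below.

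**Proposition 2.2** (Unpredictability). *Let $z$ be uniform on $\mathcal Z$. Then $\mathbb P(x\in A_z)=Q^{-k}$ for every $x$. For any $x_1,\dots,x_d$ and $y\notin\{x_1,\dots,x_d\}$,*
$$\mathbb P(x_1,\dots,x_d,y\in A_z)\le Q^{2d-k}\,\mathbb P(x_1,\dots,x_d\in A_z).$$

Both propositions are proved in Appendix A.

## 3. Lower Bounds

To match the estimators of Ryu et al., we allow a penalty. Fix any norm $\mathcal R'$, and let $\hat\theta_n$ minimize the objective plus $\eta_n\mathcal R'(\theta)$ over $\Theta$. The weights $\eta_n\ge0$ are deterministic and may depend on $\theta^\star$.

**Definition 3.1.** For a fixed loss and noise mechanism, $\Gamma$ is an *achievable constant* at $\theta^\star$ if, for some choice of weights,
$$\liminf_{n\to\infty}\mathbb P\big(n\|\hat\theta_n-\theta^\star\|_2^2\le\Gamma\big)\ge0.9.$$

Suppose a guarantee states that $n\ge\max\{C_1/\Delta^2,C_2\}\log(p^2/\delta)$ samples give error $\Delta$ with probability $1-\delta$. Then $C_1\log(10p^2)$ is achievable. A lower bound on $\Gamma$ thus limits every guarantee of this form. The proofs for this section are in Appendix B.

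### 3.1 Conditional NCE

We assume that the differences $\psi(x)-\psi(y)$ with $\pi(y|x)>0$ span $\mathbb R^p$. Otherwise the objective does not identify $\theta$.

**Theorem 3.1** ($f$-CondNCE: lower bound). *For each $B\ge20$, there is a $k$ such that the following holds on $\mathcal F(B,k)$. For every $f$ with convex $\ell_f$, every channel $\pi$ and every $K\in\mathbb N\cup\{\infty\}$, there is a $z$ such that, at almost every $\theta^\star\in U_z$, every achievable constant satisfies*
$$\Gamma\ge c_0\,e^B/B^6.$$

**Remark 3.1** (Why more conditional samples do not help). A pairwise loss sees only energy differences. It gives the same weight to a pair of low-density points as to a pair of high-density points. In $\mathcal F(B,k)$, a typical data sample rarely receives noise of comparable density, whereas an outlier almost always does. Outliers of total probability about $e^{-B}$ then carry a constant share of the weight in the estimating equation. The resulting variance comes from the data, so averaging over the channel cannot reduce it.

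### 3.2 Centered NCE and $f$-NCE

**Theorem 3.2** (Unconditional noise: lower bounds). *Let $B\ge20$. In each case below there is a $k$ with the following property. For every noise distribution on $\mathcal F(B,k)$, there is a $z$ such that the stated bound holds for every achievable constant at almost every $\theta^\star\in U_z$.*

1. *For $f$-NCE with $m/n\to K\in[1,e^{2B}]$ and any $f$, we have* $\Gamma\ge e^B/\sqrt K$.
2. *For $\alpha$-CentNCE with $\alpha\in[0,1]$ and exact centering, we have* $\Gamma\ge c_0\,e^{2(1-\alpha)B}/B^{12}$.

### 3.3 A Trade-Off Between Data and Noise

We next give a nonasymptotic bound for a wider class of methods. A *noise scheme of order $d$* assigns to each $j\in[m]$ a fixed set $I_j\subset[n]$ of at most $d$ parents. Given $(x_i)_{i\in I_j}$, the sample $y_j$ has a conditional law $\pi_j$ that may depend on the family but not on $\theta^\star$. A noise sample equal to one of its parents is discarded. Ordinary noise has no parents, and conditional noise has one.

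An objective is *monotone* if it satisfies two conditions:

- It depends on the parameters only through the scores $\langle\theta,\psi(\cdot)\rangle+c$ of the data and the retained noise.
- It strictly decreases when all data scores rise and all retained noise scores fall.

The $f$-NCE objective and the sampled $\alpha$-CentNCE objective are monotone. So is the $f$-CondNCE objective for every $f$, unless all its noise is discarded, in which case it is constant.

**Theorem 3.3** (Monotone objectives: finite-sample lower bound). *Let $B\ge20$ and $n,m,d\ge1$ satisfy*
$$nm\le e^{2B}/(40B)^{4d+2}.$$
*There is a $k$ such that every noise scheme of order $d$ on $\mathcal F(B,k)$ fails at some $\theta^\star=\theta_z$ in the following sense. With probability at least $0.9$, no monotone objective has a minimizer over $\mathbb R^p$, and every minimizer $\hat\theta$ over $\Theta$ satisfies $\|\hat\theta-\theta^\star\|_2\ge1/(8B)$.*

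If the sharp exponent is not required, conditional noise already fails on a simpler family. This family has constant conditioning on all of $\Theta$ and an essentially explicit normalizing constant.

**Proposition 3.1** (Product measures on a code). *For large even $p$, there is a set $\mathcal X\subset\{\pm1\}^p$ such that the following hold with $\psi(x)=x$ and $\Theta=[-2^{-6},2^{-6}]^p$.*

1. *For all $\theta\in\Theta$, we have $\mathrm{Cov}_{q_\theta}(x)\succeq I/2$ and $\mathbb E_{q_0}[\phi_\theta]=(1+O(2^{-p/10}))\prod_i\cosh\theta_i$.*
2. *If $nK\le e^{c_0p}$, then every channel fails at some $\theta^\star\in\Theta$. With probability at least $0.9$, each $f$-CondNCE objective is either constant or has all its minimizers over $\Theta$ at distance at least $2^{-7}$ from $\theta^\star$.*

## 4. Finite-Sample Analysis

We now show that uniform noise attains the exponents above, without a penalty. Assumptions 1.1 and 1.2 are in force, and $\Delta>0$ and $\delta\in(0,1)$ are arbitrary.

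**Theorem 4.1** ($\alpha$-CentNCE: finite-sample guarantee). *Let $q_{\mathsf n}=q_0$, $\alpha\in[0,1]$ and $m\in\mathbb N\cup\{\infty\}$. With probability at least $1-\delta$, every minimizer over $\Theta$ satisfies $\|\hat\theta-\theta^\star\|_2\le\Delta$, provided that*
$$N_\alpha\triangleq\min\{ne^{-2(1-\alpha)B},\,me^{-2\alpha B}\}\ \ge\ C\,\frac{D^2}{\lambda^2}\max\Big\{D^2,\frac1{\Delta^2}\Big\}\log\frac4\delta .$$

**Remark 4.1** (The role of $\alpha$). Optimizing over $\alpha$ gives
$$\max_{\alpha\in[0,1]}N_\alpha=\min\{n,\ m,\ \sqrt{nm}\,e^{-B}\}.$$
As $\alpha$ moves from $0$ to $1$, the estimator therefore traces the curve $nm\approx e^{2B}$ of Theorem 3.3, from GlobalGISO to Monte Carlo MLE. Taking $m=\infty$ matches Theorem 3.2(2). For $m=Kn$, the $f_\alpha$-NCE estimator with $\alpha=\frac12+\frac{\log K}{4B}$ matches Theorem 3.2(1).

**Theorem 4.2** ($f_{\log}$-CondNCE: finite-sample guarantee). *Let $\pi(\cdot|x)=q_0$ and $K\in\mathbb N\cup\{\infty\}$. With probability at least $1-\delta$, every minimizer over $\Theta$ satisfies $\|\hat\theta-\theta^\star\|_2\le\Delta$, provided that*
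$$n\ge C\,e^B\,\frac p\lambda\max\Big\{D^2,\frac1{\Delta^2}\Big\}\log\frac4\delta .$$

**Remark 4.2.** With $K\approx e^{2B}$ uniform noise samples per data sample, ordinary NCE has a polynomial leading constant. By Theorem 3.1, the constant of CondNCE remains exponential with the same budget and its best channel.

**Proof Sketch.** We use Bernstein's inequality in place of Hoeffding's, so the largest weight enters linearly. We also need curvature only in a small ball around $\theta^\star$. For $\alpha$-CentNCE, the two terms of the gradient are importance sampling estimates of the same mean under $q_{\alpha\theta^\star}$. For CondNCE, the Hessian dominates both a multiple of the data covariance and a multiple of the noise covariance, and one of the two multiples is at least $e^{-B}/2$. The proofs are in Appendix C.

## 5. Discussion and Conclusion

**Scope of the Lower Bounds.** Theorems 3.1 and 3.2 allow penalties and concern the leading constant for a fixed contrast. They do not assert failure at every intermediate sample size. Theorem 3.3 is nonasymptotic and concerns unpenalized objectives. For nonconvex $\ell_f$, it gives the barrier $n\sqrt K\ge e^B/\mathrm{poly}(B)$, but we have not proved a bound independent of $K$. We have not optimized the polynomial factors.

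**Adaptive Noise.** Our bounds concern noise designed from the model and a few data samples. They do not cover noise fitted to the whole data set, or MCMC run at the current parameter.

**Conclusion.** The exponents in the existing guarantees can be lowered to those in Table 1 and no further. In the worst case, designing the noise in advance gains at most a polynomial factor over uniform noise. The choice of $\alpha$, on the other hand, determines how the exponential cost is divided between data and noise.

## References

- Albert, A. and Anderson, J. A. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 1984.
- Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- Bach, F. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- Ceylan, C. and Gutmann, M. U. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
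- DeVore, R. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
- Gutmann, M. U. and Hyvärinen, A. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 2012.
- Kautz, W. and Singleton, R. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
- Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.
- Lee, H., Pabbaraju, C., Sevekari, A., and Risteski, A. Pitfalls of Gaussians as a noise distribution in NCE. *ICLR*, 2023.
- Meng, X.-L. and Wong, W. H. Simulating ratios of normalizing constants via a simple identity: A theoretical exploration. *Statistica Sinica*, 1996.
- Micaletto, G. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403, 2026.
- Ryu, J. J., Shah, A., and Wornell, G. W. A unified view on learning unnormalized distributions via noise-contrastive estimation. *ICML*, 2025. arXiv:2409.18209.
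- Shah, A., Shah, D., and Wornell, G. W. On computationally efficient learning of exponential family distributions. arXiv:2309.06413, 2023.
- Smale, S. and Zhou, D.-X. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 2007.
- Wegman, M. and Carter, J. L. New hash functions and their use in authentication and set equality. *JCSS*, 1981.

## Appendix A. Basic Properties

Below, $\|\cdot\|$ denotes the Euclidean or operator norm, and $\psi_{xy}\triangleq\psi(x)-\psi(y)$. We use two facts that follow from $\mathrm{Var}_P(g)=\min_a\mathbb E_P(g-a)^2$. Variance is concave in $P$, and $P\ge P'/e$ implies $\mathrm{Var}_P\ge\mathrm{Var}_{P'}/e$.

### A.1 Proof of Proposition 2.1

*(1)* We have $\|\chi\|=\sqrt L$, $\|Q^{-3}u\|\le Q^{-3/2}$ and $\|v_z\|=\sqrt p/L$.

*(2)* Let $N$ be the number of $t\in T$ with $a(t)=z(t,b(t))$. Then $\langle v_z,\chi(a,b)\rangle=2N/L-1$. On $A_z$, we have $N=L$. Elsewhere $N\le k-1$, because $a(t)-z(t,b(t))$ is a nonzero polynomial of degree less than $k$. Also,
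$$|\langle v_z,Q^{-3}u\rangle|\le Q^{-3}p/L=1/Q.$$
The total deviation from $\sigma_z$ is thus at most $4k/Q\le1/(4B)$. The second claim follows from $|\langle\theta-\theta_z,\psi\rangle|\le1/4$.

*(3)* By (2), $q_\theta$ varies by a factor of at most $e$ on $A_z$, and
$$q_\theta(A_z^c)/q_\theta(A_z)\le e\cdot e^{-2(B-1)}Q^k.$$

*(4)* Fix a unit vector $v$. Under the uniform distribution on any $A_{z'}$, the polynomial $b$ is uniform and
$$\langle v,\chi\rangle=\sum_{t\in T}v_{t,\,b(t),\,z'(t,b(t))}.$$
This function and the constants lie in the span of the discarded characters. They are therefore orthogonal to $\langle v,u(b)\rangle$, which has variance one. Hence $\langle v,\psi\rangle$ has variance at least $Q^{-6}$ on each $A_{z'}$.

Every point lies in the same fraction of the sets $A_{z'}$, by Proposition 2.2. So $q_0$ is a mixture of the uniform distributions on these sets. The distribution proportional to $e^{\alpha(B-1)\sigma_z}$ is a mixture of $q_0$ and the uniform distribution on $A_z$, and inherits the variance bound. By (2), $q_{\alpha\theta}$ is at least $1/e$ times this distribution.

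*(5)* Two distinct pairs $(a,b)$ have the same evaluation at no more than $k-1$ points. The inner product is therefore at least $L-(k-1)-2LQ^{-3}\ge L/2$. ∎

### A.2 Proof of Proposition 2.2

The part of $z$ that does not involve $Y$ is a uniform polynomial of degree less than $k$, independent of the rest of $z$. This proves the first claim.

The second claim is trivial if $k\le2d$. Write $x_i=(a_i,b_i)$ and $y=(a,b)$. If $b=b_i$ for some $i$, then $a\ne a_i$ and the left side is zero. Otherwise, consider the subspace
$$\Big\{g(t)\prod_{i=1}^d(Y-b_i(t)):\ \deg g<k-2d\Big\}\subset\mathcal Z,$$
which has $Q^{k-2d}$ elements. The event $\{x_1,\dots,x_d\in A_z\}$ is a union of its cosets. Substituting $Y=b(t)$ is injective on the subspace, since $\mathbb F_Q[t]$ has no zero divisors. Each coset therefore contains at most one $z$ with $y\in A_z$. ∎

## Appendix B. Proofs of the Lower Bounds

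### B.1 Reduction to the Asymptotic Covariance

Let $\hat{\mathcal L}$ be one of the three objectives on the finite set $\mathcal X$. As computed in B.2 and B.3, at the true parameter we have $\sqrt n\,\nabla\hat{\mathcal L}\Rightarrow\mathcal N(0,\mathcal C)$ and $\nabla^2\hat{\mathcal L}\to H\succ0$. The Hessians converge locally uniformly to a continuous limit, because they are continuous in the parameter and the empirical frequencies. Let $V$ be $H^{-1}\mathcal CH^{-1}$, or its $\theta$-block in the case of $f$-NCE.

**Lemma B.1.** *If $\theta^\star\in\operatorname{int}\Theta$ and $\mathcal R'$ is differentiable at $\theta^\star$, then every achievable constant satisfies $\Gamma\ge\operatorname{tr}(V)/3$.*

*Proof.* Work on the event $E_n=\{n\|\hat\theta_n-\theta^\star\|^2\le\Gamma\}$. For large $n$, the minimizer is interior, so
$$\nabla\hat{\mathcal L}(\hat\theta_n)+\eta_n\zeta_n=0\quad\text{for some }\zeta_n\in\partial\mathcal R'(\hat\theta_n).$$
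Differentiability gives $\zeta_n\to\nabla\mathcal R'(\theta^\star)\ne0$, uniformly on $E_n$.

For $f$-NCE, we must also control the intercept. Its stationarity equation is
$$\sum_x\rho f''(\rho)\,(\hat q_{\mathsf n}\rho-\hat q_{\mathsf d}/\nu)=0,\qquad \rho=e^{\hat c-c^\star+\langle\hat\theta_n-\theta^\star,\psi\rangle}\frac{q_{\mathsf d}}{\nu q_{\mathsf n}},$$
where $e^{c^\star}\phi_{\theta^\star}=q_{\mathsf d}$. The summands cannot all have the same strict sign, which forces $\hat c-c^\star=O_P(n^{-1/2})$ on $E_n$. In this case, read the next display in the augmented parameter, with a zero appended to $\zeta_n$.

A Taylor expansion on $E_n$ gives
$$\sqrt n\,\nabla\hat{\mathcal L}(\theta^\star)+H\sqrt n(\hat\theta_n-\theta^\star)+\sqrt n\,\eta_n\zeta_n=o_P(1).$$
If $\sqrt n\,\eta_n$ were unbounded, then $\mathbb P(E_n)\to0$ along a subsequence, a contradiction. So $\sqrt n\,\eta_n$ converges along a subsequence. It follows that, for $\xi\sim\mathcal N(0,V)$ and some deterministic vector $b_0$,
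$$0.9\le\mathbb P(\|\xi+b_0\|^2\le\Gamma)\le\mathbb P(\|\xi\|^2\le\Gamma).$$
The last step is Anderson's (1955) inequality: shifting a centered Gaussian cannot increase the mass of a symmetric convex set.

Since $\mathbb E\|\xi\|^4\le3(\operatorname{tr}V)^2$, the Paley–Zygmund inequality gives $\mathbb P(\|\xi\|^2>\operatorname{tr}(V)/3)\ge4/27>0.1$. Hence $\Gamma\ge\operatorname{tr}(V)/3$. ∎

A norm is differentiable almost everywhere. It thus suffices to bound $\operatorname{tr}V$ from below on one set $U_z$.

### B.2 Proof of Theorem 3.1

Let $k$ be the least integer with $Q^{k-1}\ge e^B$. Then $3\le k\le B$ and $Q^k<Q^2e^B$. For $\theta^\star\in U_z$, Proposition 2.1(3) gives
$$q_{\mathsf d}(A_z^c)\le e^3Q^2e^{-B}.\tag{1}$$

**Step 1: a symmetric flow.** Let
$$w(s)\triangleq-\ell_f'(s)=e^sf''(e^s)+e^{-2s}f''(e^{-s})>0.$$
Then $w(-s)=e^sw(s)$. Differentiating this identity gives
$$\ell_f''(s)+e^{-s}\ell_f''(-s)=w(s).\tag{2}$$
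The function $M(P,P')\triangleq P\,w(\log(P/P'))$ is symmetric and homogeneous of degree one. Convexity of $\ell_f$ makes it nondecreasing in $P'$, and hence in both arguments.

All sums over pairs below run over ordered pairs $x\neq y$ with $\pi(y|x)>0$. Define
$$F(x,y)\triangleq M\big(q_{\mathsf d}(x)\pi(y|x),\ q_{\mathsf d}(y)\pi(x|y)\big),\qquad F(x)\triangleq\sum_yF(x,y),\qquad\Phi\triangleq\sum_xF(x).$$
Let $G$ be the gradient at $\theta^\star$ of the loss of one data sample, averaged over its $K$ conditional samples. For every $K$,
$$q_{\mathsf d}(x)\,\mathbb E[G|x]=-\sum_yF(x,y)\psi_{xy}.\tag{3}$$
Symmetry of $F$ gives $\mathbb EG=0$, so $\mathcal C=\mathbb E[GG^\top]$. Pairing $(x,y)$ with $(y,x)$ and applying (2) gives
$$H=\tfrac12\sum_{x,y}F(x,y)\psi_{xy}\psi_{xy}^\top\succ0,\qquad\|H\|\le2Q\Phi.\tag{4}$$

**Step 2: outliers carry a constant share of the flow.** Put
$$W\triangleq\sum_{x,y}M(\pi(y|x),\pi(x|y)),$$
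and let $W_z$ be the same sum restricted to $x,y\in A_z$. By Proposition 2.2, the average of $W_z$ over $z$ is at most $Q^{2-2k}W\le e^{-2B}W$. Fix a $z$ with $W_z\le e^{-2B}W$, and any $\theta^\star\in U_z$.

With $Z=\sum_x\phi_{\theta^\star}(x)$, Proposition 2.1(2) gives $e^{-B+1/2}\le Zq_{\mathsf d}(x)\le e^{B-1/2}$ for all $x$. Let $\Phi_{\rm in}=\sum_{x,y\in A_z}F(x,y)$. By monotonicity and homogeneity of $M$,
$$Z\Phi_{\rm in}\le e^{B-1/2}W_z\le e^{-B-1/2}W\le e^{-B+1/2}(W-W_z)\le Z(\Phi-\Phi_{\rm in}).$$
So pairs with an endpoint outside $A_z$ carry at least half of $\Phi$. By symmetry of $F$,
$$\sum_{x\notin A_z}F(x)\ge\Phi/4.\tag{5}$$

**Step 3: the gradient terms at a point cannot cancel.** Take the inner product of (3) with the unit vector $\chi(x)/\sqrt L$. Proposition 2.1(5) gives
$$q_{\mathsf d}(x)\,\|\mathbb E[G|x]\|\ge\sqrt L\,F(x)/2.$$
By Jensen's inequality, Cauchy–Schwarz and (5),
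$$\operatorname{tr}\mathcal C\ge\frac L4\sum_{x\notin A_z}\frac{F(x)^2}{q_{\mathsf d}(x)}\ge\frac{Q\,\Phi^2}{128\,q_{\mathsf d}(A_z^c)}.$$
Combining this with (4) and (1),
$$\operatorname{tr}V\ge\frac{\operatorname{tr}\mathcal C}{\|H\|^2}\ge\frac1{512\,Q\,q_{\mathsf d}(A_z^c)}\ge\frac{e^B}{512\,e^3Q^3}.$$
Since $Q<32B^2$, Lemma B.1 completes the proof. ∎

### B.3 Proof of Theorem 3.2

**A common covariance formula.** For $f$-NCE, let $\kappa$ be the distribution proportional to $q_{\mathsf d}\,\rho f''(\rho)$, with $\rho=q_{\mathsf d}/(\nu q_{\mathsf n})$. For $\alpha$-CentNCE, let $\kappa\propto q_{\mathsf d}^\alpha q_{\mathsf n}^{1-\alpha}$. Write $\bar\psi$ and $\Sigma\succ0$ for the mean and covariance of $\psi$ under $\kappa$, and put $h=\Sigma^{-1}(\psi-\bar\psi)$.

Let $\underline\psi=(\psi,1)$. Up to a common positive factor, the $f$-NCE gradient and limiting Hessian at the true parameter are
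$$\sum_x\kappa\Big(\frac{\hat q_{\mathsf n}}{q_{\mathsf n}}-\frac{\hat q_{\mathsf d}}{q_{\mathsf d}}\Big)\underline\psi\qquad\text{and}\qquad\mathbb E_\kappa[\underline\psi\,\underline\psi^\top].$$
The $\theta$-block of $\mathbb E_\kappa[\underline\psi\,\underline\psi^\top]^{-1}\underline\psi$ is $h$, and $\mathbb E_\kappa h=0$. Therefore
$$\operatorname{tr}V=\sum_x\kappa^2\Big(\frac1{q_{\mathsf d}}+\frac1{Kq_{\mathsf n}}\Big)\|h\|^2.\tag{6}$$
With exact centering,
$$\nabla J_\alpha(\theta^\star)=-(1+o_P(1))\sum_x\kappa\,\frac{\hat q_{\mathsf d}}{q_{\mathsf d}}(\psi-\bar\psi),\qquad\nabla^2J_\alpha(\theta^\star)\to\Sigma.$$
Passing from $J_\alpha$ to the $\alpha$-CentNCE objective asymptotically rescales both by the same factor. So (6) holds for $\alpha$-CentNCE with $K=\infty$.

**Part 1.** Let $k$ be the least integer with $Q^k\ge\sqrt Ke^B$, so that $3\le k\le B$. By Proposition 2.2, some $z$ has $q_{\mathsf n}(A_z)\le Q^{-k}$. For $\theta^\star\in U_z$,
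$$\sum_x\min\{q_{\mathsf d},Kq_{\mathsf n}\}\le q_{\mathsf d}(A_z^c)+Kq_{\mathsf n}(A_z)\le22\,Q\sqrt Ke^{-B}.$$
Also, $p=\mathbb E_\kappa\langle h,\psi-\bar\psi\rangle\le2\sqrt Q\,\mathbb E_\kappa\|h\|$. Applying Cauchy–Schwarz to (6),
$$\operatorname{tr}V\ge\frac{(\mathbb E_\kappa\|h\|)^2}{\sum_x\min\{q_{\mathsf d},Kq_{\mathsf n}\}}\ge\frac{p^2e^B}{88\,Q^2\sqrt K}\ge\frac{3e^B}{\sqrt K}.$$

**Part 2.** Let $k\ge3$ be least with $Q^k\ge2e^{2\alpha B}$. Then $Q^k\le Q^3e^{2\alpha B}$ and $k\le B$. Choose $z$ such that $A_z$ contributes at most a fraction $Q^{-k}$ of $\sum_xq_{\mathsf n}^{1-\alpha}$. For $\theta^\star\in U_z$,
$$\frac{\kappa(A_z)}{\kappa(A_z^c)}\le e^{2\alpha B}\frac{Q^{-k}}{1-Q^{-k}}\le1.$$
Split $S=\mathbb E_\kappa\|\psi-\bar\psi\|$ into the contributions $S_{\rm in}$ from $A_z$ and $S_{\rm out}$ from $A_z^c$. Clearly $S_{\rm in}\le2\sqrt Q\,\kappa(A_z)$. Testing against $v_z$ and using Proposition 2.1(1)–(2),
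$$S_{\rm out}\ge\kappa(A_z)\kappa(A_z^c)\,\big\|\mathbb E_\kappa[\psi|A_z]-\mathbb E_\kappa[\psi|A_z^c]\big\|\ge\frac{\kappa(A_z)}{2\sqrt{2Q}}.$$
Hence $S\le6QS_{\rm out}$. Since $\|\Sigma\|\le\operatorname{tr}\Sigma\le2\sqrt Q\,S$, we obtain
$$\sum_{x\notin A_z}\kappa\|h\|\ge\frac{S_{\rm out}}{\|\Sigma\|}\ge\frac1{12\,Q^{3/2}}.$$
Applying Cauchy–Schwarz to the terms of (6) outside $A_z$,
$$\operatorname{tr}V\ge\frac1{144\,Q^3q_{\mathsf d}(A_z^c)}\ge\frac{e^{2(1-\alpha)B}}{144\,e^3Q^6}.$$
Both parts now follow from Lemma B.1. ∎

### B.4 Proof of Theorem 3.3

Let $k$ be least with $Q^k\ge20m(eQ^2)^d$, so that $k\ge3$. Since $400e^3Q(eQ^2)^d\le(40B)^{4d+2}$, the hypothesis gives
$$ne^{3-2B}Q^k\le1/20.$$
In particular, $k\le B$. Draw $z$ uniformly and set $\theta^\star=\theta_z$. By Proposition 2.1(3), all the data lie in $A_z$ except with probability $1/20$.

Fix $j$, and let $d'=|I_j|$. The probability that the parents of $y_j$ lie in $A_z$, and that $y_j$ is retained and lies in $A_z$, is at most
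$$\sum_{x_1,\dots,x_{d'}}\ \sum_{y\notin\{x_1,\dots,x_{d'}\}}\pi_j(y|x_1,\dots,x_{d'})\,(eQ^{-3})^{d'}\,\mathbb P_z(x_1,\dots,x_{d'},y\in A_z).$$
By Proposition 2.2 and $|A_z|=Q^3$, this is at most $(eQ^2)^{d'}Q^{-k}\le1/(20m)$.

Take a union bound over $j$. It follows that, for some fixed $z$ and with probability at least $0.9$, all data lie in $A_z$ and all retained noise lies outside it.

On this event, moving $\theta$ in direction $v_z$ raises every data score and lowers every retained noise score, by Proposition 2.1(2). A monotone objective thus strictly decreases in this direction from every point. It has no unconstrained minimizer, and any minimizer over $\Theta$ has $\mathcal R(\hat\theta)=B$. Since $\mathcal R(\theta_z)\le B-3/4$,
$$\|\hat\theta-\theta_z\|\ge\frac{3}{4\sqrt Q}\ge\frac1{8B}.\qquad∎$$

### B.5 Proof of Proposition 3.1

Let $\mathcal X$ be a binary linear code of rate $1/2$, written with symbols $\pm1$, whose distance and dual distance are at least $p/10$. A uniformly random such subspace has both properties with probability tending to one. This follows from a union bound, since the binary entropy of $1/10$ is below $1/2$.

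Identify dual codewords with subsets of $[p]$. For $S\subset[p]$ with $|S|\le2$,
$$\mathbb E_{q_0}\Big[\phi_\theta(x)\prod_{i\in S}x_i\Big]=\prod_i\cosh\theta_i\sum_{W\in\mathcal X^\perp}\ \prod_{i\in W\triangle S}\tanh\theta_i .$$
The terms with $W\ne\emptyset$ contribute at most $2^{p/2}2^{-6(p/10-2)}=2^{12-p/10}$ to the sum in absolute value. This gives the normalizing constant. It also shows that the covariance is entrywise within $O(2^{-p/10})$ of $\mathrm{diag}(1-\tanh^2\theta_i)$, proving (1).

For (2), let $a=2^{-7}$ and draw $\theta^\star$ uniformly from $\{\pm a\}^p$. For codewords $x\ne y$,
$$\mathbb E_{\theta^\star}\big[q_{\theta^\star}(x)\mathbf 1\{\langle\theta^\star,x-y\rangle\le0\}\big]\le\frac{2\,\mathbb E_{\theta^\star}e^{\langle\theta^\star,(x+y)/2\rangle}}{|\mathcal X|\cosh^pa}\le\frac{2(\cosh a)^{-p/10}}{|\mathcal X|}.$$
Sum against $\pi(y|x)$ and take a union bound over the $nK$ pairs. If $nK\le(\cosh a)^{p/10}/20$, then for some $\theta^\star$, with probability at least $0.9$, every sampled pair with $y\ne x$ has $\langle\theta^\star,x-y\rangle>0$. Since $\ell_f'<0$, the objective is then either constant or strictly decreasing in direction $\theta^\star$. In the latter case its minimizers lie on the boundary of $\Theta$, which is at distance $a$ from $\theta^\star$. ∎

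## Appendix C. Finite-Sample Guarantees

Put $\Lambda=\log(4/\delta)$. We use two lemmas.

**Lemma C.1** (Smale & Zhou, 2007, Lemma 2). *Let $\xi_1,\dots,\xi_N$ be i.i.d. in a Hilbert space, with $\|\xi_i\|\le M$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$. With probability at least $1-\delta/2$,*
$$\Big\|\frac1N\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{2M\Lambda}N+\sqrt{\frac{2\sigma^2\Lambda}N}.$$

**Lemma C.2** (Localization). *Let $J$ be convex and $C^2$, and let $H\succeq h_0I\succ0$. Suppose that $\nabla^2J\succeq H/(2e)$ on the ball $\|\theta-\theta^\star\|\le1/(2D)$, and that*
$$\gamma\triangleq\|H^{-1/2}\nabla J(\theta^\star)\|<\frac{\sqrt{h_0}}{8eD}.$$
*Then $J(\theta)\le J(\theta^\star)$ implies $\|\theta-\theta^\star\|\le4e\gamma/\sqrt{h_0}$.*

*Proof.* Let $t=\|H^{1/2}(\theta-\theta^\star)\|$. For $t\le\sqrt{h_0}/(2D)$, Taylor's theorem gives $J(\theta)-J(\theta^\star)\ge-\gamma t+t^2/(4e)$. This is positive on the nonempty range $4e\gamma<t\le\sqrt{h_0}/(2D)$. By convexity, $J(\theta)>J(\theta^\star)$ for all larger $t$ as well. ∎

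### C.1 Proof of Theorem 4.1

Define the distributions $\hat\kappa_{\mathsf d}^\theta\propto\phi_\theta^{\alpha-1}\hat q_{\mathsf d}$ and $\hat\kappa_{\mathsf n}^\theta\propto\phi_\theta^{\alpha}\hat q_{\mathsf n}$. Then
$$\nabla J_\alpha=\mathbb E_{\hat\kappa^\theta_{\mathsf n}}\psi-\mathbb E_{\hat\kappa^\theta_{\mathsf d}}\psi,\qquad\nabla^2J_\alpha=(1-\alpha)\mathrm{Cov}_{\hat\kappa^\theta_{\mathsf d}}(\psi)+\alpha\,\mathrm{Cov}_{\hat\kappa^\theta_{\mathsf n}}(\psi).$$
Let $\kappa=q_{\alpha\theta^\star}$ and $\bar\psi=\mathbb E_\kappa\psi$. The weights $\kappa/q_{\mathsf d}$ and $\kappa/q_0$ have mean one under $q_{\mathsf d}$ and $q_0$, respectively. By Assumption 1.1, they are therefore bounded by $e^{2(1-\alpha)B}$ and $e^{2\alpha B}$.

Put $\zeta=(1,(\psi-\bar\psi)/(2D))$. For either weight $W$, the matrix $W\zeta\zeta^\top$ has mean $\mathbb E_\kappa[\zeta\zeta^\top]$. Its Frobenius norm is at most $2\sup W$, with second moment at most $4\sup W$. By Lemma C.1, with probability at least $1-\delta$, both empirical averages are within
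$$\varepsilon\triangleq7\sqrt{\Lambda/N_\alpha}$$
of this mean. For $m=\infty$, the noise average is exact. Taking $C$ large ensures $\varepsilon\le\lambda/(150D^2)\le1/150$.

The blocks of these matrices give the total weight and the first two moments. At $\theta^\star$, each of $\hat\kappa_{\mathsf d}$ and $\hat\kappa_{\mathsf n}$ thus has mean within $2D\varepsilon/(1-\varepsilon)\le3D\varepsilon$ of $\bar\psi$, and covariance at least
$$\Big(\frac{\lambda-4D^2\varepsilon}{1+\varepsilon}-9D^2\varepsilon^2\Big)I\succeq\frac\lambda2I.$$
In particular, $\|\nabla J_\alpha(\theta^\star)\|\le6D\varepsilon$.

If $\|\theta-\theta^\star\|\le1/(2D)$, each $\hat\kappa^\theta$ is at least $\hat\kappa^{\theta^\star}/e$. Hence $\nabla^2J_\alpha\succeq\lambda I/(2e)$ on this ball. Lemma C.2 with $H=\lambda I$ gives
$$\|\hat\theta-\theta^\star\|\le24eD\varepsilon/\lambda\le\Delta.\qquad∎$$

### C.2 Proof of Theorem 4.2

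Divide the objective by two, so that the loss of a pair is $\log(1+e^{-s})$ with $s=\langle\theta,\psi_{xy}\rangle$. Let $\rho=q_{\mathsf d}/q_0$. At $\theta^\star$, the gradient of this loss is
$$g=-\frac{\rho(y)}{\rho(x)+\rho(y)}\psi_{xy}.$$
Symmetrizing in $x$ and $y$ shows that $\mathbb Eg=0$. It also shows that both $\mathbb E[gg^\top]$ and the expected Hessian equal
$$H=\frac12\,\mathbb E_{q_0\otimes q_0}\Big[\frac{\rho(x)\rho(y)}{\rho(x)+\rho(y)}\psi_{xy}\psi_{xy}^\top\Big].$$
The fraction is at least $\frac12\inf\rho$, and also at least $\rho(x)\rho(y)/(2\sup\rho)$. Assumption 1.2 at $\alpha=0$ and $\alpha=1$ therefore gives
$$H\succeq\frac\lambda2\max\Big\{\inf\rho,\frac1{\sup\rho}\Big\}I\succeq h_0I,\qquad h_0\triangleq\frac{\lambda e^{-B}}2,$$
where we used $\sup\rho/\inf\rho\le e^{2B}$.

The vector $H^{-1/2}g$ has norm at most $2D/\sqrt{h_0}$ and second moment $p$. The Hessian of one pair, multiplied on both sides by $H^{-1/2}$, is positive semidefinite of rank at most one and has mean $I$. Its Frobenius norm equals its trace and is at most $D^2/h_0$, so the second moment of this norm is at most $pD^2/h_0$. By Jensen's inequality, all these bounds survive averaging over the $K$ conditional samples.

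The hypothesis makes $n$ at least a large constant times $pD^2\Lambda/h_0$. By Lemma C.1, with probability at least $1-\delta$, the empirical objective $J$ satisfies
$$\nabla^2J(\theta^\star)\succeq H/2,\qquad\gamma\le2\sqrt{p\Lambda/n}<\frac{\sqrt{h_0}}{8eD}.$$
On the ball of radius $1/(2D)$ around $\theta^\star$, each $s$ changes by at most one. The logarithm of the second derivative of $\log(1+e^{-s})$ is 1-Lipschitz, so $\nabla^2J\succeq H/(2e)$ on this ball. Lemma C.2 gives
$$\|\hat\theta-\theta^\star\|\le8e\sqrt{\frac{p\Lambda}{nh_0}}\le\Delta.\qquad∎$$
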